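# Graphon and Graph Neural Network Stability on a Given Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for graphon neural networks usually assign one constant to all inputs, and this constant diverges as the passing band of the filters widens. We ask what the constant is for a given signal. Let $e_k$ be the error made in approximating the signal with fewer than $2^k$ graphon frequencies. Up to absolute factors, the best stability constant of Lipschitz filters lies between the $\ell^2$ and $\ell^1$ norms of $(e_k)$, and both ends are sharp for every sequence of Fourier coefficients. The lower bound holds on every graphon with values in $(0,1)$ and has the order of the square root of the signal's spectral entropy. For regularly decaying spectra and decreasing coefficients we find the exact order of the constant. We extend the bounds to deep networks and sampled graphs, and show that one ReLU layer can turn a stable input into an unstable one.

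**Index Terms:** graph neural networks, stability, graphons, spectral entropy

## 1. Introduction

A graph neural network (GNN) processes data with filters built from a graph, so errors in the graph become errors in its output. Ruiz, Wang and Ribeiro [1] model these errors as perturbations of a graphon. They consider a graphon neural network (WNN) with $L$ layers, $F$ features and $A_2$-Lipschitz filters that are constant on $(-c,c)$. For a perturbation of size $\varepsilon$ they obtain

$$\|Y'-Y\|\le LF^{L-1}\Big(A_2+\frac{\pi n_c}{\delta_c}\Big)\varepsilon\|X\|, \tag{1}$$

where $n_c$ counts the eigenvalues in the passing band and $\delta_c$ is an eigengap. The growth of this constant as $c\to0$ is their trade-off between stability and discriminability. They suggest that nonlinearities ease the trade-off by scattering energy across the spectrum.

The input enters (1) only through its norm, so the bound cannot detect what scattering does. This raises two questions. On which signals does the trade-off really occur? And, once the Fourier coefficients of a signal are fixed, how much can the positions of the eigenvalues help or hurt?

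We answer them for filters first (Theorems 1–3), and then pass to WNNs (Theorem 4) and GNNs (Theorem 5). There are three conclusions.

1. On every graphon with values in $(0,1)$, a unit signal of spectral entropy $H$ has a stability constant of order at least $\sqrt{1+H}$. No arrangement of eigenvalues avoids this cost.
2. For every coefficient sequence, we determine the best and the worst constant that the eigenvalues can produce.
3. The entropy of every hidden feature bounds the stability constant of a network class from below. Scattering can therefore create a trade-off that linear networks do not have.

Most earlier bounds are uniform in the signal. Those of [2] involve the number of nodes, while [3] avoids eigengaps by requiring filters with a Lipschitz derivative. The mode-by-mode estimates of [4] depend on the signal through the $\ell^1$ norm of its coefficients. The closest results are in operator theory. Nazarov and Peller [5] prove a weak trace-class estimate, from which our general upper bound follows quickly. Aleksandrov and Peller [6] obtain the sharp worst-case factor $\log N$ for operators with $N$ eigenvalues, and construct a bounded Lipschitz function whose operator modulus of continuity is at least of order $\varepsilon\sqrt{\log(1/\varepsilon)}$. Our worst-case examples use the classical links between geometric spectra, triangular truncation and orthogonal series [7, 8, 9]. To our knowledge, the entropy lower bound and the matching estimates of Theorems 2 and 3 are new.

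## 2. Preliminary Definitions

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to absolute factors. A subscript lists any parameter on which the factors depend.

### 2.1. Graph neural networks

Let $S_n$ be the adjacency matrix of a graph on $n$ nodes. A frequency response $h:[-1,1]\to\mathbb R$ defines the filter $h(S_n/n)$. A GNN with activation $\sigma$ computes

$$x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(S_n/n)\,x_{\ell-1}^g\Big),\qquad 1\le f\le F_\ell,\quad 1\le \ell\le L. \tag{2}$$

As in [1], $F_0=F_L=1$ and all other widths equal $F$.

### 2.2. Graphon signal processing

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its integral operator $T_W$ is compact and self-adjoint on the space $L^2[0,1]$ of real graphon signals. A graph and a graph signal induce step functions $W_n$ and $X_n$ on the regular partition of $[0,1]$. On such step signals, $T_{W_n}$ acts as $S_n/n$.

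We measure perturbations by the operator norm $\|T_{W'}-T_W\|$, because edge sampling noise is small in this norm and in general not in the Hilbert–Schmidt norm. For the latter, the Birman–Solomyak inequality (see [5, §1]) already gives

$$\|h(T')-h(T)\|_{\rm HS}\le \operatorname{Lip}(h)\,\|T'-T\|_{\rm HS}. \tag{3}$$

Let $P_\lambda$ be the projection onto the eigenspace of $T_W$ with eigenvalue $\lambda$, including $\lambda=0$. The spectral measure of $X$ is $\mu_X=\sum_\lambda\|P_\lambda X\|^2\delta_\lambda$.

**Definition 1.** The *profile* $a_1\ge a_2\ge\cdots$ of $X$ is the decreasing rearrangement of the numbers $\|P_\lambda X\|$, padded with zeros if necessary. Put

$$e_k=\Big(\sum_{n\ge2^k}a_n^2\Big)^{1/2},\qquad E_1(X)=\sum_{k\ge0}e_k,\qquad E_2(X)=\Big(\sum_{k\ge0}e_k^2\Big)^{1/2}.$$

Thus $e_k$ is the distance from $X$ to the signals that occupy fewer than $2^k$ eigenvalues. For $X\neq0$, let $m_n=a_n^2/\|X\|^2$ and let $H(X)=\sum_n m_n\log(1/m_n)$ be the spectral entropy. Since $m_n\le1/n$, we have $H\ge\sum m_n\log n$. Gibbs' inequality gives $H\le\sum m_n\log(2n^2)$. Hence

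$$E_2(X)^2\asymp\sum_n a_n^2\log(2n)\asymp\|X\|^2\,(1+H(X)).$$

## 3. Graphon Neural Networks

A WNN is obtained from (2) by replacing $S_n/n$ with $T_W$. Its input is $X$, its features are $X_\ell^f$ and its output is $Y$. Primes denote the same network on a second graphon $W'$. We use the following assumptions.

**AS1.** The filters are $A_2$-Lipschitz and satisfy $|h|\le1$.

**AS2.** The activation is 1-Lipschitz and $\sigma(0)=0$.

**AS3.** The graphon satisfies $0<W<1$ almost everywhere.

AS3 is needed only for lower bounds, where it leaves room to perturb $W$.

### 3.1. Stability of graphon filters

**Definition 2.** The *stability constant* of the pair $(W,X)$ is

$$\kappa(W,X)=\sup_{h,\,W'\ne W}\frac{\|h(T_{W'})X-h(T_W)X\|}{\|T_{W'}-T_W\|},$$

where $W'$ is a graphon and $h$ satisfies AS1 with $A_2=1$.

Every such $h$ is the uniform limit, as $c\to0$, of the filters $h(\operatorname{sgn}(\lambda)(|\lambda|-c)_+)$, which are constant on $(-c,c)$. So $\kappa(W,X)$ is the limit of the best constants for the filters of [1] as their passing band widens. It is finite exactly when the trade-off stays bounded on $X$.

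**Theorem 1 (Filter stability).** *For every graphon and signal, $\kappa(W,X)\lesssim E_1(X)$. Under AS3,*

$$\kappa(W,X)\gtrsim E_2(X)\asymp\|X\|\sqrt{1+H(X)}.$$

Neither bound involves the positions of the eigenvalues. A signal of infinite entropy is unstable however the eigenvalues are spaced. For regular spectra we can locate $\kappa$ within this range.

**Theorem 2 (Regular spectra).** *Assume AS3. Let $\lambda_1>\lambda_2>\cdots>0$ be eigenvalues of $T_W$ with unit eigenfunctions $\varphi_n$. Suppose that the relative gaps $\gamma_n=\log(\lambda_n/\lambda_{n+1})$ satisfy, for some $D\ge1$,*

$$\frac1{Dn}\le\gamma_n\le D,\qquad \gamma_m\le D\gamma_n\quad\text{whenever } \tfrac12\le m/n\le2 .$$

*If $X=\sum_n a_n\varphi_n$ with $a_1\ge a_2\ge\cdots\ge0$, then*

$$\kappa(W,X)^2\asymp_D\sum_n a_n^2\Big[\log(2n)+\log^2(1+n\gamma_n)\Big].$$

The bracket has order $\log(2n)$ for polynomially decaying eigenvalues and $\log^2(2n)$ for exponentially decaying ones. In particular, it increases with the relative gap.

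**Theorem 3 (Sharpness for every profile).** *Fix a nonnegative, nonincreasing, square-summable sequence $(a_n)$. Over all pairs $(W,X)$ that satisfy AS3 and have this profile,*

$$\inf\kappa(W,X)\asymp E_2,\qquad \sup\kappa(W,X)\asymp E_1 .$$

A profile is therefore stable for some placement of the eigenvalues exactly when its entropy is finite. It is stable uniformly over all placements exactly when $E_1<\infty$. The latter is Tandori's condition from the theory of unconditionally convergent orthogonal series [9]. The three theorems are proved in the appendices.

### 3.2. Stability of WNNs

**Theorem 4 (WNN stability).**

*(i) Under AS1 and AS2, for all graphons $W$ and $W'$,*

$$\|Y'-Y\|\lesssim A_2\,\Gamma\,\|T_{W'}-T_W\|,\qquad \Gamma=\sum_{\ell=1}^LF^{L-\ell}\sum_gE_1(X_{\ell-1}^g),$$

*where the features are computed on $W$.*

*(ii) Fix $X$ and assume AS3. Suppose that $\|Y'-Y\|\le K\|T_{W'}-T_W\|$ for all $W'$ and all ReLU networks of depth $L$ and width $F$ that satisfy AS1 with $A_2=1$. Then $K\gtrsim E_2(U)$ whenever $U$ is $X$ or a hidden feature of one of these networks on $W$.*

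*Proof.* (i) Let $d_\ell=\sum_f\|X_\ell'^f-X_\ell^f\|$ and $\varepsilon=\|T_{W'}-T_W\|$. By AS1, AS2 and the triangle inequality,

$$d_\ell\le F_\ell\Big(d_{\ell-1}+A_2\,\varepsilon\sum_g\kappa(W,X^g_{\ell-1})\Big),\qquad d_0=0 .$$

Solve the recursion and apply Theorem 1.

(ii) A nonnegative feature can be carried unchanged to the output by constant filters equal to 1 or 0. Hence $\|U'-U\|\le K\varepsilon$, which is trivial if $U=X$. Now apply $h$ or $-h$ to $U$ in the next layer and carry the result to the output. Since $y=\sigma(y)-\sigma(-y)$, we obtain $\|h(T_{W'})U'-h(T_W)U\|\le2K\varepsilon$. Thus $\kappa(W,U)\le3K$, and Theorem 1 applies. ∎

On translation-invariant graphons, $\Gamma$ is controlled by the input alone. Extend signals periodically and put

$$\omega(X,\tau)=\sup_{|r|\le\tau}\|X(\cdot+r)-X\|,\qquad \|X\|_{\rm Dini}=\|X\|+\int_0^1\omega(X,\tau)\,\frac{d\tau}\tau .$$

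This norm is finite for Hölder signals and for signals of bounded variation.

**Corollary 1.** *Let $W(u,v)=w(u-v)$ with $w$ even and 1-periodic. Under AS1 and AS2, for every graphon $W'$,*

$$\|Y'-Y\|\lesssim LF^{L-1}A_2\,\|X\|_{\rm Dini}\,\|T_{W'}-T_W\| .$$

*Proof.* The Fourier modes $\pm m$ share an eigenvalue. For $k\ge1$ it follows that $e_k^2\le\sum_{|m|\ge2^{k-1}}|\hat X(m)|^2$. For these $m$, the mean of $|e^{2\pi imr}-1|^2$ over $r\in[0,2^{-k}]$ is at least 1. So $e_k\le\omega(X,2^{-k})$, and $E_1(X)\le2\|X\|_{\rm Dini}$.

Filters and activations are contractions that fix 0 and commute with translations, so they do not increase the Dini norm. Hence $\sum_g\|X^g_{\ell-1}\|_{\rm Dini}\le F^{\ell-1}\|X\|_{\rm Dini}$, and Theorem 4(i) applies. ∎

The corollary needs no stop band, eigengap or smoothness of $w$, and $W'$ need not be translation invariant.

## 4. Graph Neural Network Stability

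Following [1], sample a stochastic graph from $W$ by joining $i\le j$ independently with probability $W(\frac{i-1}n,\frac{j-1}n)$. Sample a second graph from $W'$. Let $y_n$ and $y_n'$ be the outputs of one GNN on the two graphs, with a common input $x_n$ that induces $X_n$.

**AS4.** Both $W$ and $W'$ are $A_1$-Lipschitz in each variable.

**Theorem 5.** *Assume AS1, AS2 and AS4. Let $\|T_{W'}-T_W\|\le\varepsilon$, and let $\Gamma$ be as in Theorem 4. With probability at least $1-\xi$, simultaneously for all networks and signals,*

$$\frac{\|y_n'-y_n\|}{\sqrt n}\lesssim A_2\Gamma\Big(\varepsilon+\frac{A_1}n+\sqrt{\frac{\log(4n/\xi)}n}\Big)+F^{L-1}\|X_n-X\| .$$

*For a fixed network, if $X_n\to X$ in $L^2$, the left side converges in probability to $\|Y'-Y\|$.*

*Proof.* The matrix Hoeffding inequality [10, Theorem 1.3] gives $\mathbb P(\|S_n-\mathbb ES_n\|\ge t)\le2ne^{-t^2/(8n)}$. So with probability at least $1-\xi$,

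$$\|T_{W_n}-T_W\|,\ \|T_{W_n'}-T_{W'}\|\le \frac{2A_1}n+\sqrt{\frac{8\log(4n/\xi)}n}.$$

Replacing $X_n$ by $X$ changes each induced output by at most $F^{L-1}\|X_n-X\|$. Now apply Theorem 4(i) to the pairs $(W,W_n)$ and $(W,W_n')$. The convergence holds because $T\mapsto h(T)$ is norm continuous for continuous $h$. ∎

Lipschitz graphons are dense among graphons in $L^2$, so they suffice as perturbations in Definition 2 and Theorem 4(ii). For Lipschitz $W$, our lower bounds therefore persist on sampled graphs as $n\to\infty$.

## 5. Examples

**Two spectra.** Let $\varphi_n(u)=\sqrt2\cos(\pi nu)$ and $W=\frac12+\sum_n\lambda_n\varphi_n\otimes\varphi_n$. Call this graphon $W_{\rm pol}$ when $\lambda_n=n^{-3}/10$, and $W_{\rm exp}$ when $\lambda_n=2^{-n-3}$. Both are Lipschitz, take values in $[\frac14,\frac34]$ and satisfy the hypotheses of Theorem 2 with $D=3$. That theorem gives the following orders for $\kappa$.

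| Coefficients | $W_{\rm pol}$ | $W_{\rm exp}$ |
|---|---|---|
| $a_n^2=1/N$ for $n\le N$, zero afterwards | $\sqrt{\log 2N}$ | $\log 2N$ |
| $a_n^2=1/(n\log^3(n+1))$ | finite | infinite |
| $a_n^2=1/(n\log^2(n+1))$ | infinite | infinite |

For comparison, take small perturbations of $W_{\rm pol}$ and a passing band containing $N$ eigenvalues. The constant in (1) then has order $N^5$.

**Scattering can destroy stability.** Let $X(u)=\cos(\pi u)$ and $X_+=\max(X,0)$. Let $v$ be the normalized component of $X_+$ orthogonal to $1$ and $X$. Choose an orthonormal sequence of Lipschitz functions $w_n$ orthogonal to $1,X,v$. Choose $b_n>0$ with $b_n^2$ proportional to $1/(n\log^2(n+1))$ and $\sum b_n^2<1$.

There is an orthonormal sequence $\psi_n\in\operatorname{span}(v,w_1,\dots,w_n)$ with $\langle v,\psi_n\rangle=b_n$. Indeed, in $\ell^2$ apply Gram–Schmidt to the unit vector $(b_0,b_1,b_2,\dots)$, with $b_0>0$, followed by the coordinate vectors of index $1,2,\dots$. Map the resulting sequence isometrically to $v,w_1,w_2,\dots$, and let $\psi_n$ be the image of the $n$th coordinate vector.

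For distinct and sufficiently small $\lambda_n>0$, the graphon $W=\frac12+\sum\lambda_n\psi_n\otimes\psi_n$ is Lipschitz and satisfies AS3. Since $T_WX=0$, all features of a linear network are multiples of $X$. By Theorem 4(i), linear networks are stable on $X$ with constant $O(LF^{L-1}A_2)$. However, $E_2(X_+)=\infty$. By Theorem 4(ii), the class of two-layer ReLU networks has no finite stability constant on the same input.

## 6. Conclusions

On a given signal, the stability constant of Lipschitz graphon filters is at least of the order of the square root of the spectral entropy. Moving the eigenvalues changes the constant between $E_2$ and $E_1$, and both limits are sharp for every profile. In deep networks, the relevant signals include the hidden features. We have not determined the exact order for every individual pair $(W,X)$ outside the setting of Theorem 2. For a signal occupying $N$ eigenvalues, the remaining ratio $E_1/E_2$ is at most $\sqrt{1+\log_2N}$.

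## A. Proof of Theorem 1

Write $f[s,t]=(f(s)-f(t))/(s-t)$, with $f[t,t]=0$. Let $\mu$ be a finitely supported measure of total mass $|\mu|$, and let $\nu$ be a finitely supported probability measure. For a kernel $k$, let $\|k\|_{\nu,\mu}$ be the trace norm of the matrix $\big(\sqrt{\nu(s)}\,k(s,t)\sqrt{\mu(t)}\big)$. Define

$$\mathcal K(\mu)=\sup\big\{\|f[\cdot,\cdot]\|_{\nu,\mu}:\ \nu \text{ as above},\ \operatorname{Lip}(f)\le1\big\}.$$

For countably supported $\mu$, take the supremum over restrictions to finite sets. We use two elementary facts.

- **(N1)** A product kernel $\alpha(s)\beta(t)$ has norm $\|\alpha\|_{L^2(\nu)}\|\beta\|_{L^2(\mu)}$. Multiplying a kernel by a function of one variable bounded by 1 does not increase its norm.
- **(N2)** Consider product kernels bounded by $b$, supported on rectangles with disjoint row sets and disjoint column sets. By Cauchy–Schwarz, their sum has norm at most $b\sqrt{|\mu|}$.

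**Proposition 1.** *We have $\kappa(W,X)\le\mathcal K(\mu_X)$. Under AS3, we also have $\kappa(W,X)\ge\|X\|$ and*

$$\kappa(W,X)\ge\tfrac14\|f[\cdot,\cdot]\|_{\nu,\mu}$$

*whenever $f$ is 1-Lipschitz, $\mu$ is a finite restriction of $\mu_X$, and $\nu$ is supported on eigenvalues of $T_W$.*

*Proof.* Write $T=T_W$ and $T'=T_{W'}$, and let $P'_s$ be the eigenprojections of $T'$. For a unit vector $Z$,

$$\langle P_s'Z,(h(T')-h(T))P_tX\rangle=h[s,t]\,\langle P'_sZ,(T'-T)P_tX\rangle .$$

The matrix of $T'-T$ between the normalized vectors $P_s'Z$ and $P_tX$ has norm at most $\|T'-T\|$. Sum over finite sets of $s$ and $t$, use trace duality, and pass to the limit. This proves the upper bound.

For the lower bounds, let $B$ be a symmetric $L^2$ kernel, and let $W_\tau$ be $W+\tau B$ clipped to $[0,1]$. By AS3 and dominated convergence,

$$T_{W_\tau}=T+\tau B+o(\tau)\quad\text{in Hilbert–Schmidt norm.} \tag{4}$$

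Taking $B=X\otimes X$ and $h(\lambda)=\lambda$ gives $\kappa\ge\|X\|$.

Next, subtract a constant so that $f(0)=0$. Then $f$ satisfies AS1. Let $\Lambda$ be the union of the supports of $\mu$ and $\nu$. For $t\in\Lambda$, choose a unit eigenfunction $\varphi_t$, equal to $P_tX/\|P_tX\|$ when $P_tX\ne0$. By trace duality there is a real contraction $B_0$, with zero columns outside the support of $\mu$, such that

$$\|f[\cdot,\cdot]\|_{\nu,\mu}=\sum_{s\ne t}\sqrt{\nu(s)}\,f[s,t]\sqrt{\mu(t)}\,(B_0)_{st}.$$

Averaging over random subsets shows that, for some $S\subset\Lambda$, the terms with $s\in S$ and $t\notin S$ contribute at least a quarter of this sum. Let $B$ be that block of $B_0$ plus its transpose, acting on the span of the $\varphi_t$. It is symmetric, has zero diagonal, and satisfies $\|B\|\le1$.

The matrix $R_{st}=B_{st}/(t-s)$, with zero diagonal, is antisymmetric and satisfies $RT-TR=B$. For $T_\tau=e^{\tau R}Te^{-\tau R}$ we thus have, in Hilbert–Schmidt norm,

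$$T_\tau=T+\tau B+O(\tau^2),\qquad f(T_\tau)=f(T)+\tau\,\big(f[s,t]B_{st}\big)+O(\tau^2).$$

By (3) and (4), $f(T_{W_\tau})-f(T_\tau)=o(\tau)$. Pair $(f(T_{W_\tau})-f(T))X$ with $\sum_{s\in S}\sqrt{\nu(s)}\,\varphi_s$, divide by $\tau$, and let $\tau\to0$. ∎

**Upper bound.** By [5, Theorem 2.6], the $j$th singular value of $\big(\sqrt{\nu(s)}f[s,t]\sqrt{\mu(t)}\big)$ is $O(\sqrt{|\mu|}/j)$ for 1-Lipschitz $f$. So $\mathcal K(\mu)\lesssim\sqrt{|\mu|}\log(2N)$ if $\mu$ has $N$ atoms. Split the profile into the blocks $2^{2^g-1}\le n<2^{2^{g+1}-1}$ for $g\ge0$. The triangle inequality gives

$$\mathcal K(\mu_X)\lesssim\sum_g2^ge_{2^g-1}\le2E_1(X).$$

**Lower bound.** Apply the following lemma to the normalized restriction of $\mu_X$ to its $N$ largest atoms. Then use Proposition 1 and let $N$ increase.

**Lemma 1.** *Let $\mu$ be a probability measure with atoms of masses $m_1\ge\cdots\ge m_N$. There are a probability measure $\nu$ on the same atoms and a 1-Lipschitz $f$ such that*

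$$1+\|f[\cdot,\cdot]\|_{\nu,\mu}\gtrsim\Big(\sum_nm_n\log(2n)\Big)^{1/2}.$$

*Proof.* We build one test at each node of a tree of quantiles, and combine the tests with random signs.

*Step 1: the tree.* Let $q:[0,1)\to\mathbb R$ be the nondecreasing right-continuous step function with distribution $\mu$. Put $q(1)=\max q$, and fix $d$ with $5^d\ge N$. Starting from $[0,1)$, divide each interval $J$ into five equal children $J_1,\dots,J_5$. Stop when $q$ is constant on the interval or depth $d$ is reached. Call an internal node *rich* if $q$ is not constant on its middle child.

Since $m_n\le1/n$, every 5-adic interval of length $5^{-k}$ that meets the level set of the $n$th atom is internal when $5^k<n$. The internal nodes therefore have total length at least $\sum m_n\log_5n$. Each internal node that is not rich has a leaf as a child, so these nodes have total length at most 5. Hence

$$\sum_{J\text{ rich}}|J|\ge\sum_nm_n\log_5n-5. \tag{5}$$

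*Step 2: the weights.* Let $\eta=1/180$. Put $V_J=|J|$ at the leaves. At internal nodes, working upwards, put

$$p_i=\frac{V_{J_i}}{\sum_jV_{J_j}},\qquad V_J=\sum_iV_{J_i}+\eta|J|\,\min_ip_i\cdot\mathbf 1\{J\text{ rich}\}.$$

Let $\rho_J=V_J/|J|$ and $\phi(x)=x+\log x$. The recursion gives

$$\phi(\rho_J)-\frac15\sum_i\phi(\rho_{J_i})\ \ge\ \eta\min_ip_i\cdot\mathbf 1\{J\text{ rich}\}+\frac15\sum_i\log\frac1{5p_i}.$$

The last term is a relative entropy, so it is nonnegative. By Pinsker's inequality it is at least $1/50$ when $\min p_i\le1/10$. The right side is therefore at least $\eta/10$ at every rich node. Multiply by $|J|$ and sum over internal nodes. The left side telescopes to $\phi(V)-1$, where $V$ is the weight of the root. Since $\phi(V)\le2V$, (5) gives

$$V\gtrsim\sum_nm_n\log(2n). \tag{6}$$

Let $\pi$ be the probability measure on $[0,1)$ that satisfies $\pi(J_i)=p_i\pi(J)$ at each internal node and is uniform on each leaf. Let $\nu$ be its image under $q$. Then $\|f[\cdot,\cdot]\|_{\nu,\mu}$ is the trace norm of the operator $M_f:L^2(du)\to L^2(\pi)$ with kernel $f[q(v),q(u)]$.

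*Step 3: a test at each rich node.* For $J=[u,v)$, put $I_J=[q(u),q(v)]$. The intervals $I_1,\dots,I_5$ of its children tile $I_J$. Let $\ell_i$ be their lengths. If $J$ is rich, then $\ell_3>0$.

We claim that a rich node has two children $J_-,J_+$ and a 1-Lipschitz $f$ such that

$$f[s_+,t_-]+f[s_-,t_+]-f[s_-,t_-]-f[s_+,t_+]\ge\tfrac13 \tag{7}$$

for all $s_\pm,t_\pm\in I_{J_\pm}$. There are three cases.

- If $\ell_2,\ell_4\le2\ell_3$, take $J_2,J_4$ and $f'=\mathbf 1_{I_3}$. The first two terms are each at least $1/5$, and the others vanish.
- If $\ell_4>2\ell_3$, take $J_3,J_5$ and $f'=\mathbf 1_{I_4\cup I_5}$. The first two terms are each at least $2/3$. The third vanishes, and $f[s_+,t_+]\le1$.
- If $\ell_2>2\ell_3$, use the mirror image of the previous case.

With $\pi_\pm=\pi(J_\pm)$, define

$$u_J=\sqrt{\frac{|J|}{10}}\Big(\frac{\mathbf 1_{J_+}}{|J_+|}-\frac{\mathbf 1_{J_-}}{|J_-|}\Big),\qquad v_J=\sqrt{\frac{\pi_+\pi_-}{\pi_++\pi_-}}\Big(\frac{\mathbf 1_{J_+}}{\pi_+}-\frac{\mathbf 1_{J_-}}{\pi_-}\Big).$$

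These functions have mean zero for their respective measures and are constant on the children of $J$. They therefore form orthonormal systems in $L^2(du)$ and $L^2(\pi)$.

For $s\ne t$, the number $f[s,t]$ is the average of $f'$ between $s$ and $t$. Hence there is a step function $\Psi_J$, supported in $I_J$, with $\langle v_J,M_fu_J\rangle=\int f'\Psi_J$ for every Lipschitz $f$. By (7),

$$\|\Psi_J\|_{L^1}^2\ge\frac19\cdot\frac{|J|}{10}\cdot\frac{\pi(J)\min p_i}2=\eta\,|J|\,\pi(J)\min_ip_i. \tag{8}$$

Put $\Psi_J=0$ at all other nodes.

*Step 4: adding the tests.* For each node, define

$$b_J=\int\Big(\sum_{J'\subseteq J}\Psi_{J'}^2\Big)^{1/2},\qquad r_J=\sum_{\text{leaves }J'\subseteq J}\sqrt{|J'|\,\pi(J')}.$$

We show by induction that $(b_J+r_J)^2\ge\pi(J)V_J$. At a leaf this is an equality. At an internal node, the children's intervals have disjoint interiors, so Minkowski's inequality gives $b_J^2\ge(\sum_ib_{J_i})^2+\|\Psi_J\|_{L^1}^2$. Since $r_J=\sum_i r_{J_i}\ge0$, it follows that

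$$(b_J+r_J)^2\ge\Big(\sum_i(b_{J_i}+r_{J_i})\Big)^2+\|\Psi_J\|_{L^1}^2 .$$

By induction and the choice of $p_i$, the first term on the right is at least $\pi(J)\big(\sum_i\sqrt{p_iV_{J_i}}\big)^2=\pi(J)\sum_iV_{J_i}$. Adding (8) completes the induction. At the root, $r\le1$ by Cauchy–Schwarz, so $b\ge\sqrt V-1$.

We finish as in Orlicz's theorem on unconditional series in $L^1$. Khintchine's inequality, applied pointwise and integrated, gives signs $\epsilon_J$ with $\|\sum\epsilon_J\Psi_J\|_{L^1}\ge b/\sqrt2$. Take $f'=\operatorname{sgn}\sum\epsilon_J\Psi_J$. Then

$$\|f[\cdot,\cdot]\|_{\nu,\mu}\ge\sum_J\epsilon_J\langle v_J,M_fu_J\rangle\ge\frac{\sqrt V-1}{\sqrt2},$$

and (6) proves the lemma. ∎

## B. Proof of Theorem 2

We need an estimate for evenly separated eigenvalues, and upper and lower estimates for combining different scales.

**Lemma 2.** *Let $M\ge2$ be an integer. Suppose that the atoms of $\mu$ lie in an interval of length $2r$, are at least $r/M$ apart, and have masses at most $a^2$. Then $\mathcal K(\mu)\lesssim a\sqrt{M\log M}$.*

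*Proof.* By an affine change of variable, take the interval to be $[-1,1]$. Note that $|\mu|\le3Ma^2$. Let $f$ be 1-Lipschitz with $f(0)=0$, and let $\tilde f$ be a $2\pi$-periodic 2-Lipschitz function equal to $f$ on $[-2,2]$. Convolution with the Jackson kernel gives a 2-Lipschitz trigonometric polynomial $p=\sum_{|n|\le M}c_ne^{inx}$ with $|\tilde f-p|\lesssim1/M$. We treat the three terms of $f=(f-\tilde f)+(\tilde f-p)+p$ in turn.

The function $\alpha=f-\tilde f$ vanishes on $[-2,2]$. For $|s|>2$ and $|t|\le1$, we have $\alpha[s,t]=\frac{\alpha(s)}s\sum_{m\ge0}(t/s)^m$. By (N1), this kernel has norm $O(\sqrt{|\mu|})$.

For $\beta=\tilde f-p$, put $\delta=1/(2M)$ and $k(x)=x/\max(x^2,\delta^2)$. The function $k$ is the Fourier transform of a function of $L^1$ norm at most $2/\delta$ [6, Corollary 3.3]. By (N1), the kernel $(\beta(s)-\beta(t))k(s-t)$ has norm $O(\sqrt{|\mu|})$. Its difference from $\beta[s,t]$ is bounded by 4 and supported on $|s-t|<\delta$. The columns of this difference have disjoint supports, so (N2) applies.

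For the positive frequencies of $p$, the divided difference at $s\neq t$ is

$$\Big(i\int_0^1e^{i\theta s}e^{i(1-\theta)t}\,d\theta\Big)\sum_{j=0}^{M-1}e^{ijs}\sum_{n=j+1}^Mc_ne^{i(n-1-j)t}.$$

For points $t$ that are $1/M$-separated modulo $2\pi$, the large sieve [11] states that $\sum_t|\sum_{n=0}^{M-1}z_ne^{int}|^2\le(M+2\pi M)\sum|z_n|^2$. By (N1) and Cauchy–Schwarz with weights $j+1$, the displayed kernel has norm at most

$$a\sqrt{8M}\sum_{j<M}\Big(\sum_{n>j}|c_n|^2\Big)^{1/2}\le a\sqrt{8M}\Big(\sum_{j<M}\frac1{j+1}\Big)^{1/2}\Big(\sum_nn^2|c_n|^2\Big)^{1/2}.$$

The last factor is at most 2, by Parseval's identity. Negative frequencies are treated by conjugation. These formulas put $p'(t)$ on the diagonal, and removing it costs at most $2\sqrt{|\mu|}$ by (N2). ∎

Now fix $0<\theta<1$ and positive numbers $b_1,b_2,\dots$ with $b_{j+1}\le\theta b_j$. Put $B_j=(b_{j+1},b_j]$ and $B_0=(b_1,\infty)$. Let $j(x)$ be the index of the band containing $|x|$, with $j(0)=\infty$. For $\mu$ on $(0,b_1]$,

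$$\sum_{m\ge1}\Big(\big\|(s/t)^m\mathbf 1_{j(s)\ge j(t)+2}\big\|_{\nu,\mu}+\big\|(t/s)^m\mathbf 1_{j(s)\le j(t)-2}\big\|_{\nu,\mu}\Big)\lesssim_\theta\sqrt{|\mu|}. \tag{9}$$

Indeed, for each fixed offset $|j(s)-j(t)|=d\ge2$, (N2) applies to either kernel with the bound $\theta^{(d-1)m}$.

**Lemma 3.** *If $\mu$ is supported in $(0,b_1]$ and $\mu_j$ is its restriction to $B_j$, then*

$$\mathcal K(\mu)^2\lesssim_\theta\sum_{j\ge1}\Big(\mathcal K(\mu_j)^2+|\mu_j|\log^2(1+j)\Big).$$

*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$. The part of $f[s,t]$ with $|j(s)-j(t)|\le1$ has norm at most

$$\sum_j\mathcal K(\mu_j)\,\nu\{|j(s)-j|\le1\}^{1/2}\le\Big(3\sum_j\mathcal K(\mu_j)^2\Big)^{1/2}.$$

For $|s|<|t|$,

$$f[s,t]=\frac{f(t)}t+\Big(\frac{f(t)}t-\frac{f(s)}s\Big)\sum_{m\ge1}(s/t)^m,$$

where the second term is zero at $s=0$. The symmetric formula holds for $|t|<|s|$. By (9) and (N1), it remains to bound kernels of the form $\mathbf 1\{j(t)\le r(s)\}$, since their complements differ from them, up to sign, by a constant kernel.

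We use the Rademacher–Menshov decomposition. Let $G_i=\{t:2^i\le j(t)<2^{i+1}\}$. On these columns, the rows with $r(s)\ge2^{i+1}-1$ form a product kernel. The other nonzero rows lie in $R_i=\{s:2^i\le r(s)<2^{i+1}-1\}$. For such a row, the integer segment $[2^i,r(s)]$ splits into dyadic intervals of distinct lengths. Each of the $i$ possible lengths contributes at most $\sqrt{\mu(G_i)\nu(R_i)}$, as in (N2). The sets $R_i$ are disjoint, so the total is at most

$$\sum_i\sqrt{\mu(G_i)}\,\big(1+i\sqrt{\nu(R_i)}\big)\lesssim\Big(\sum_i(1+i)^2\mu(G_i)\Big)^{1/2}.\qquad∎$$

**Lemma 4.** *(i) Assume AS3 and let $b_j=\theta^j$. Consider a finite set of indices $r\ge1$ for which $B_{4r+2}$ contains an eigenvalue. For every probability vector $(\nu_r)$ on this set, the matrix*

$$\Big(\sqrt{\nu_r\,\mu_X(B_{4r'})}\ \mathbf 1_{r'\le r}\Big)_{r,r'}$$

*has trace norm $\lesssim_\theta\kappa(W,X)$.*

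*(ii) Let $z_1,\dots,z_J\ge0$ with $J=2^K$. Let $\beta_k$ be the least sum of the $z_r$ over one of the $2^k$ consecutive blocks of equal length. The matrix $\big(\sqrt{z_{r'}/J}\,\mathbf 1_{r'\le r}\big)$ has trace norm at least $\frac18\sum_{k=1}^K\sqrt{2^k\beta_k}$.*

*Proof.* (i) Let $f(\lambda)=\lambda$ on the bands $B_{4r}$, let $f=0$ on the bands $B_{4r+2}$, and interpolate linearly. This function is $(1-\theta)^{-1}$-Lipschitz. Place the mass $\nu_r$ at an eigenvalue in $B_{4r+2}$. For $s\in B_{4r+2}$ and $t\in B_{4r'}$, we have $f[s,t]=t/(t-s)$. This equals $1+\sum_{m\ge1}(s/t)^m$ if $r'\le r$, and $-\sum_{m\ge1}(t/s)^m$ otherwise. Apply (9) and both lower bounds of Proposition 1.

(ii) Fix $k$ with $\beta_k>0$. Keep the columns in odd blocks and the rows in even blocks. Compress to the normalized vectors $(\sqrt{z_r})$ on the column blocks and to the normalized constant vectors on the row blocks. The result is the triangular all-ones matrix of size $2^{k-1}$, with row weights $2^{-k/2}$ and column weights at least $\sqrt{\beta_k}$.

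The inverse of that triangular matrix has norm at most 2. So the singular values of the original matrix satisfy $s_{2^{k-1}}\ge\frac12\sqrt{2^{-k}\beta_k}$. Finally, $\sum_ns_n\ge\frac12\sum_k2^{k-1}s_{2^{k-1}}$. ∎

*Proof of Theorem 2.* Constants here may depend on $D$. Let $w_n=\log(2n)+\log^2(1+n\gamma_n)$, and let $N$ run over $1,2,4,\dots$. Since $w_m\asymp w_n$ for $m/n\in[\frac12,2]$ and $(a_n)$ is nonincreasing,

$$\sum_na_n^2w_n\asymp\sum_NNa_N^2w_N\asymp a_1^2+\sum_NNa_{2N}^2w_N. \tag{10}$$

For the upper bound, let $\mu^{(N)}$ be the part of $\mu_X$ with $N\le n<2N$. Split it into bands with $b_j=2^{1-j}\lambda_N$. Only the first $O(N\gamma_N)$ bands can be occupied. Lemma 2 applies in each of them with $a=a_N$ and $M=\lceil2D/\gamma_N\rceil\lesssim N$. Lemma 3 gives

$$\mathcal K(\mu^{(N)})^2\lesssim N\gamma_N\,a_N^2M\log M+Na_N^2\log^2(2+N\gamma_N)\lesssim Na_N^2w_N .$$

Apply Lemma 3 again, with $b_j=\lambda_{2^{j-1}}$ and $\theta=e^{-1/(2D)}$. For $N=2^{j-1}$ we have $\log^2(1+j)\lesssim\log(2N)$. Thus $\mathcal K(\mu_X)^2\lesssim\sum_NNa_N^2w_N$, and Proposition 1 and (10) give the upper bound.

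For the lower bound, Theorem 1 accounts for the terms $\log(2n)$, and hence for all blocks in which $N\gamma_N$ is below a fixed constant. For the other blocks, use Lemma 4 with $\theta=e^{-D}$. The interval $(\lambda_{2N},\lambda_N]$ contains $2^K\asymp N\gamma_N$ consecutive groups $B_{4r}\cup\dots\cup B_{4r+3}$, with $K\ge1$. The relative gaps in this block are at most $\min(D,D\gamma_N)$. Each of these bands therefore contains at least $1/(2\gamma_N)$ of the $\lambda_n$ and has mass at least $a_{2N}^2/(2\gamma_N)$.

By Lemma 4(ii), uniform weights on these groups give a matrix of trace norm

$$t_N\gtrsim a_{2N}\sqrt N\,\log(1+N\gamma_N).$$

Take finitely many such blocks, and give block $N$ a total weight proportional to $t_N^2$. The trace norm of a matrix is at least the sum of the trace norms of its diagonal blocks. Lemma 4(i) therefore gives $\kappa^2\gtrsim\sum_Nt_N^2$, and (10) completes the proof. ∎

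## C. Proof of Theorem 3

Theorem 1 bounds the infimum from below and the supremum from above. On $W_{\rm pol}$, Theorem 2 gives $\kappa\asymp E_2$ for $X=\sum a_n\varphi_n$. This settles the infimum.

For the supremum, use $W_{\rm exp}$ and $\theta=1/2$. Each band $B_j$ with $j\ge4$ contains exactly one eigenvalue. Fix $K$. For $n\le2^K$, place the coefficient $a_n$ in $B_{4r}$, where $r-1$ is obtained by reversing the $K$ binary digits of $n-1$. Place the remaining coefficients on distinct smaller eigenvalues.

Each of the $2^k$ consecutive blocks of positions then receives one residue class of $n$ modulo $2^k$. Since $(a_n)$ is nonincreasing, the multiples of $2^k$ form the lightest class. Therefore

$$2^k\beta_k=2^k\sum_{m=1}^{2^{K-k}}a_{m2^k}^2\ge\sum_{2^k\le n\le2^K}a_n^2 .$$

Lemma 4 and the bound $\kappa\ge\|X\|$ give

$$\kappa(W_{\rm exp},X)\gtrsim e_0+\sum_{k=1}^K\Big(\sum_{2^k\le n\le2^K}a_n^2\Big)^{1/2}.$$

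The right side increases to $E_1$ as $K\to\infty$. ∎

## References

[1] L. Ruiz, Z. Wang and A. Ribeiro, "Graphon and graph neural network stability," arXiv:2010.12529, 2020.

[2] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] S. Maskey, R. Levie and G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," *Appl. Comput. Harmon. Anal.*, vol. 63, 2023.

[4] R. Levie, W. Huang, L. Bucci, M. Bronstein and G. Kutyniok, "Transferability of spectral graph convolutional neural networks," *J. Mach. Learn. Res.*, vol. 22, 2021.

[5] F. Nazarov and V. Peller, "Lipschitz functions of perturbed operators," *C. R. Math. Acad. Sci. Paris*, vol. 347, 2009; arXiv:0905.4855.

[6] A. B. Aleksandrov and V. V. Peller, "Estimates of operator moduli of continuity," *J. Funct. Anal.*, vol. 261, 2011; arXiv:1104.3553.

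[7] E. B. Davies, "Lipschitz continuity of functions of operators in the Schatten classes," *J. London Math. Soc.*, vol. 37, 1988.

[8] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[9] K. Tandori, "Über die orthogonalen Funktionen X (unbedingte Konvergenz)," *Acta Sci. Math. (Szeged)*, vol. 23, 1962.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[11] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.
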